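# Uniform Switching Bounds and Arbitrary-Order Approximations for Solutions of Parametric Ordinary Differential Equations with Definable Lipschitz Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract** Sensitivity analysis and global optimization of dynamic systems both depend on how much nonsmoothness the solution of an ordinary differential equation (ODE) inherits from its right-hand side. This article considers right-hand sides that are Lipschitz continuous in the dependent variables and definable in an o-minimal structure. No analyticity or transversality is assumed. First, the solution and its lexicographic sensitivities are shown to enter or leave any fixed definable set at most $N(1+\int k)$ times. Here $k$ is the Lipschitz constant, and $N$ is independent of the time interval, initial conditions, parameters, and directions. The same type of bound holds for explicit Runge–Kutta approximations, uniformly over small constant step sizes. Second, suppose that the right-hand side is bounded and uniformly Lipschitz. Over a bounded definable set of initial values of dimension $m$, the graph of the solution mapping is then within Hausdorff distance $\varepsilon$ of $O(\varepsilon^{-m/r-\eta})$ polynomial patches of degree less than $r$, for every $r$ and every $\eta>0$. Up to $\eta$, this is the rate that Taylor's theorem provides for smooth ODEs. The constants are not explicit.

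**Keywords** Sensitivity analysis · Nonsmooth analysis · Ordinary differential equations · Zeno behavior · O-minimal structures

**Mathematics Subject Classification** 34C10 · 49J52 · 03C64 · 41A46

## 1 Introduction

Khan and Barton [1] showed that Nesterov's lexicographic derivatives [2] of the solution of a nonsmooth ODE are described by a second ODE, called the *sensitivity system* in this article. Its right-hand side may be discontinuous even in the dependent variables. In closing, they anticipate that some mild regularity assumption will make this system numerically tractable. An integrator that locates events needs the number of events to be finite, and an optimization method that varies the parameters needs this number to be bounded uniformly.

Such bounds are known for analytic pieces. Sussmann [3] bounds the switchings of continuous piecewise analytic vector fields whose pieces extend analytically beyond their regions. Related non-Zenoness results cover complementarity systems [4,5] and compositions of analytic functions with absolute values [6]. Novikov and Yakovenko [7] give explicit bounds for polynomial vector fields. These results rest on power series or on chains of ideals generated by Lie derivatives. They do not cover general models involving Euclidean norms, eigenvalues, or projections onto curved cones. For arbitrary Lipschitz vector fields, Comte and Yomdin [8] bound the rotation of trajectories, but this does not bound their switching.

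Less is known about the dependence of the solution on parameters. Semismoothness [9], lexicographic smoothness [1], and path differentiability [10] are inherited from the right-hand side, but these properties do not measure the global complexity of the solution mapping. For a smooth ODE with $m$ parameters, Taylor's theorem approximates this mapping to accuracy $\varepsilon$ by $O(\varepsilon^{-m/r})$ polynomials of degree less than $r$. Lipschitz continuity alone provides only the case $r=1$.

The goal of this article is to answer both questions for right-hand sides that are Lipschitz continuous in the dependent variables and definable in an o-minimal structure. This class includes the Lipschitz functions built from arithmetic, maxima, norms, eigenvalues, exponentials, logarithms, and analytic functions on compact boxes. Theorem 3.1 bounds the switching of the state and of the sensitivity system, uniformly in all data other than the integrated Lipschitz constant. It applies in discrete time as well. Theorem 4.1 shows that, for bounded and uniformly Lipschitz right-hand sides, polynomial patches recover the smooth approximation rate at every order, up to an arbitrarily small loss in the exponent.

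The first theorem is proved by comparing a solution with the solution of an ODE projected onto a switching surface, and then using induction on the dimension. The second theorem uses the first at several points. It is in the spirit of Yomdin's semialgebraic complexity [11], and borrows a derivative estimate associated with the Yomdin–Gromov lemma [12,13] and a sampling argument of Dudley [14]. The Yomdin–Gromov lemma cannot be applied directly, since Example A.1 shows that the solution mapping need not belong to the structure containing the right-hand side.

Section 2 collects the required background. Section 3 establishes the switching bounds. Section 4 establishes the approximation theorem, with consequences for local minima and Jacobians. Examples in the appendix illustrate the hypotheses.

## 2 Background

Vector norms are Euclidean. Solutions of ODEs are absolutely continuous and satisfy their equations almost everywhere. The sign of a real number is $-1$, $0$, or $1$.

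### 2.1 The Sensitivity System

Given a Lipschitz function $g:\mathbb R^n\to\mathbb R^n$ and a matrix $A=[a_1\ \cdots\ a_p]$, define the iterated directional derivatives

$$g^{(0)}_{x,A}:=g'(x;\cdot),\qquad g^{(j)}_{x,A}:=[g^{(j-1)}_{x,A}]'(a_j;\cdot).$$

If these always exist, then $g$ is *lexicographically smooth* [2]. In this case, let

$$g'(x;A):=\big[g^{(0)}_{x,A}(a_1)\ \cdots\ g^{(p-1)}_{x,A}(a_p)\big],$$

which is the matrix denoted by $\tilde J_{\rm L}g(x;A)\,A$ in [1]. It obeys the chain rule $[h\circ g]'(x;A)=h'(g(x);g'(x;A))$. The function $g^{(j-1)}_{x,A}$ depends only on $x,a_1,\dots,a_{j-1}$, and inherits any Lipschitz constant of $g$.

Write $f_t$ for $f$ viewed as a function of $x$ alone, and consider

$$\dot x=f_t(x),\quad x(t_0)=c,\qquad\qquad \dot A=f_t'(x;A),\quad A(t_0)=M. \tag{1}$$

Suppose that $f$ is measurable in $t$, lexicographically smooth in $x$, and has an integrable bound and an integrable Lipschitz constant near the solution. By [1, Theorem 4.2], the sensitivity system in (1) is then uniquely solved by $A(t)=[x(t,\cdot)]'(c;M)$.

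### 2.2 Definable Sets and Functions

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. One such structure is fixed throughout. Its members are *definable*, as are functions with definable graphs. A *definable family* is the collection of fibers of a definable set.

The standard results in [15,16] will be used freely. These include closure under first-order definitions, cylindrical decomposition into $C^r$ cells, uniform bounds on numbers of components, the dimension formula for fibers, and definable choice. Bounded definable functions of one variable have one-sided limits, so definable Lipschitz functions are lexicographically smooth. Any derivative is assigned the value $0$ where it does not exist; it is then definable jointly in all of its arguments.

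Three further results are needed.

**(D1) Lipschitz cells** [17, Section 1]. Any definable set in $\mathbb R^l\times\mathbb R^n$ is a finite union of definable sets, each with the following property. In fixed orthonormal coordinates on $\mathbb R^n$, every nonempty fiber over $\mathbb R^l$ is a cylindrical cell whose finite bounding functions are Lipschitz, with a constant depending only on $n$.

**(D2) Counting cells** [18]. For each $d$ there is a number $\kappa(d)$ with the following property. Given a definable family of subsets of $\mathbb R^d$, any $P$ of its members admit a compatible cylindrical decomposition into $O(P^{\kappa(d)})$ cells. These cells belong to a second definable family. That family and the implied constant depend only on the first family.

**(D3) Parametrization** [13]. Fix $r$ and a definable family of nonempty, uniformly bounded sets of dimension at most $m$. Each member is the union of boundedly many images of $C^r$ mappings on $]0,1[^m$, whose derivatives up to order $r$ are bounded uniformly over the family.

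A definable scalar function $\psi$ with Lipschitz constant $L$ on a set $D$ has the definable Lipschitz extension

$$x\mapsto\inf_{v\in D}\big(\psi(v)+L\|x-v\|\big). \tag{2}$$

The global Lipschitz and boundedness assumptions below are therefore only a convenience. By componentwise extension and truncation, it suffices that they hold on a fixed definable open set containing the solutions considered.

### 2.3 Offset Functions

An *offset function* on $\mathbb R^l\times\mathbb R^n$ is a function which, in fixed orthonormal coordinates $x=(z,x_n)$, has the form

$$y(\xi,x)=x_n-\psi(\xi,z),$$

where $\psi$ is definable and is Lipschitz in $z$ uniformly in $\xi$. Its *projection* is $\pi(\xi,x):=(z,\psi(\xi,z))$, so that $\|x-\pi(\xi,x)\|=|y(\xi,x)|$. The symbol $\Lambda\ge1$ denotes a Lipschitz constant in $x$ for all offset functions and projections under consideration.

**Lemma 2.1** *Given a definable set $S\subset\mathbb R^l\times\mathbb R^n$, there are finitely many offset functions and a finite definable partition of $\mathbb R^l$ with the following property. For each part $D$, the offset functions are continuous on $D\times\mathbb R^n$, and their signs determine which points of $D\times\mathbb R^n$ lie in $S$.*

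*Proof* Apply (D1), and partition $\mathbb R^l$ according to the types of the resulting cells. Extend all bounding functions by (2), and set them to zero on parts where they are not used. Membership in each cell is then a conjunction of sign conditions on offset functions.

To obtain continuity, fix a part $D$ and a function $\psi$. Let $W$ be the set of $(\xi,z)$ for which $\psi(\cdot,z)|_D$ is discontinuous at $\xi$. For each fixed $z$, the fiber of $W$ has dimension less than $\dim D$. For each fixed $\xi$, the fiber is open in $\mathbb R^{n-1}$, by the uniform Lipschitz condition. Hence the projection of $W$ to $D$ has dimension less than $\dim D$. Over the complement of this projection, $\psi$ is jointly continuous. Induction on $\dim D$ completes the proof. □

## 3 Uniform Bounds on Switching

### 3.1 Tame Families of Paths

Continuous and discrete time will be treated together. A *path* is either an absolutely continuous function on a compact interval, or a function on a finite interval of integers. Accordingly, $\Delta\xi(t)$ denotes either $\dot\xi(t)$ or $\xi(t+1)-\xi(t)$, and $\int$ denotes either an integral or a sum over steps.

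The number of *switches* of $\xi$ relative to a set $S$ is the supremum of those $N$ for which there are times $t_0<\dots<t_N$ with $\xi(t_j)$ alternately inside and outside $S$.

A family of paths, all in continuous time or all in discrete time, is *tame* iff:

- there is a definable function $\Gamma$ such that $\Delta\xi=\Gamma(\xi)$ for every path in the family, and
- for each definable set $S$, the number of switches relative to $S$ is bounded over the family.

Families are taken to be closed under restriction to compact subintervals. Below, "boundedly many" always means uniformly over the family.

**Lemma 3.1** *Consider a tame family in continuous time, a definable scalar function $h$, and $r\in\mathbb N$. There are definable functions $h_0=h,h_1,\dots,h_r$ with the following property. After boundedly many points are removed from the domain of any path $\xi$, the function $h\circ\xi$ is $C^r$ on each remaining interval, and each derivative $(h\circ\xi)^{(j)}=h_j\circ\xi$ has constant sign there.*

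*Proof* Choose a decomposition into $C^{r+1}$ cells on which $h$ and $\Gamma$ are $C^r$. On each cell, let $V$ be the tangential component of $\Gamma$, and let $h_j$ be the $j$th Lie derivative of $h$ along $V$. A path changes cells boundedly many times. On an open interval in which it remains in one cell, it is an integral curve of $V$. It remains to apply tameness to the sign sets of the functions $h_j$. □

The following proposition is the main step. It requires no continuity of $g$ with respect to $\xi$, which is what permits its application to the sensitivity system.

**Proposition 3.1** *Consider a tame family $\mathcal F$ of paths in $\mathbb R^l$, and a definable function $g:\mathbb R^l\times\mathbb R^n\to\mathbb R^n$. Consider all paths $(\xi,x)$ such that $\xi\in\mathcal F$,*

$$\Delta x=g(\xi,x),$$

*and $g(\xi(t),\cdot)$ has a Lipschitz constant $k(t)$ on $\mathbb R^n$ with $\int k\le1$. These paths form a tame family.*

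*Proof* The proof is by induction on $n$, the case $n=0$ being trivial. Fix a definable set $S$ and apply Lemma 2.1. The domain of each path may be cut into boundedly many intervals, on each of which $\xi$ stays in one part and

$$\int k\le\frac1{5\Lambda}. \tag{3}$$

Any finite sequence of times in such an interval lies in a compact subinterval $I$. It therefore suffices to bound the number of sign changes on $I$ of

$$Y(t):=y(\xi(t),x(t)),$$

where $y=x_n-\psi(\xi,z)$ is one of the offset functions. In continuous time, $Y$ is continuous on $I$.

*Step 1: The projected equation.* Given any $s\in I$, let $b$ solve

$$\Delta b=g(\xi,\pi(\xi,b)),\qquad b(s)=x(s) \tag{4}$$

on $I$. In continuous time, $b$ exists because the right-hand side has Lipschitz constant $\Lambda k$, and its value at $b=x$ is bounded by the integrable function $\|\dot x\|+k|Y|$. In discrete time, each step is invertible because $\Lambda k<1$. In either case,

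$$\|\Delta x-\Delta b\|\le k\big(|Y|+\Lambda\|x-b\|\big).$$

Let $[s,t]$ denote the interval between $s$ and $t$, in either order. Integrating and using (3) yields $\max_{[s,t]}\|x-b\|\le(4\Lambda)^{-1}\max_{[s,t]}|Y|$. Thus $E_s(t):=y(\xi(t),b(t))$ satisfies

$$|E_s(t)-Y(t)|\le\tfrac14\max_{[s,t]}|Y|,\qquad\forall t\in I. \tag{5}$$

*Step 2: Use of the inductive assumption.* Write $b=(z,b_n)$. The right-hand side of (4) does not involve $b_n$. Hence $z$ solves a definable system of dimension $n-1$ with Lipschitz constant $\Lambda k$, and the paths $(\xi,z)$ form a tame family. Moreover,

$$\Delta E_s=g_n(\xi,z,\psi(\xi,z))-\Delta\big[\psi(\xi,z)\big].$$

In discrete time, this is a fixed definable function of $(\xi,z)$. In continuous time, Lemma 3.1 gives the same conclusion almost everywhere, and shows that the continuous function $E_s$ is locally absolutely continuous away from boundedly many points.

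Tameness now provides a number $K$, independent of the path and of $s$, with the following property. There is a set $T_s$ of at most $K$ times such that $E_s$ is monotone on $[\alpha,\beta]$ whenever $]\alpha,\beta[$ does not meet $T_s$.

*Step 3: Counting excursions.* An *excursion* is a maximal interval on which $Y$ has a constant nonzero sign. Discard the at most two excursions that contain an endpoint of $I$. Each remaining excursion $X$ consists of the times strictly between some $\alpha,\beta\in I$. Let $H:=\max_X|Y|$, and call $X$ *visible from $s$* iff $|Y|\le H$ on the smallest interval containing $X$ and $s$.

Suppose that $X$ is visible from $s$, and that $Y>0$ on $X$; the other sign is symmetric. By (5), $E_s\ge\frac34H$ somewhere in $X$. For $t\in\{\alpha,\beta\}$, however, $Y(t)\le0$, and so

$$E_s(t)\le-|Y(t)|+\tfrac14\max(H,|Y(t)|)\le\tfrac14H.$$

Thus $E_s$ is not monotone on $[\alpha,\beta]$, and $X$ meets $T_s$. At most $K$ excursions are therefore visible from any one time.

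Suppose now that there are at least $2^{K+1}-1$ excursions. Select that many, let $I_1$ be the smallest interval containing them, and let $X_1\subset I_1$ be an excursion on which $\max_{I_1}|Y|$ is attained. At least $2^K-1$ of the selected excursions lie on one side of $X_1$. Let $I_2$ be the smallest interval containing these, and repeat.

This produces nested intervals $I_1\supset\dots\supset I_{K+1}$ and distinct excursions $X_j\subset I_j$, each attaining $\max_{I_j}|Y|$. All of them are visible from any $s\in X_{K+1}$, which is a contradiction. The number of excursions is thus bounded, and so is the number of sign changes. □

### 3.2 Switching of Lexicographic Sensitivities

**Theorem 3.1** *Consider a definable function $f:\mathbb R\times\mathbb R^l\times\mathbb R^n\to\mathbb R^n$, some $p\in\mathbb N$, and a definable set $S\subset\mathbb R\times\mathbb R^l\times\mathbb R^n\times\mathbb R^{n\times p}$. There is a number $N$, depending only on $f$, $p$, and $S$, for which the following hold for every $q\in\mathbb R^l$, with $f_t:=f(t,q,\cdot)$.*

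1. *Suppose that $f_t$ has an integrable Lipschitz constant $k(t)$ on $[t_0,t_f]$, and that $(x,A)$ solves (1). Then $(t,q,x(t),A(t))$ has at most $N(1+\int_{t_0}^{t_f}k)$ switches relative to $S$.*
2. *Suppose that $t_j=t_0+jh$, that $f_{t_j}$ has Lipschitz constant $k_j$, and that*
$$x_{j+1}=x_j+f_{t_j}(x_j),\qquad A_{j+1}=A_j+f_{t_j}'(x_j;A_j),\qquad 0\le j<J.$$
*Then $(t_j,q,x_j,A_j)$ has at most $N(1+\sum_{j<J}k_j)$ switches relative to $S$.*

*Proof* The domain may be cut into at most $1+\int k$ intervals on which $\int k\le1$. In discrete time, the steps joining consecutive intervals are omitted, and each contributes at most one switch. It thus suffices to treat the case $\int k\le1$.

The paths $(t,q)$, or $(t_j,h,q)$, form a tame family, since the fibers of a definable set have boundedly many components. Proposition 3.1 permits $x$ to be adjoined to this family. The equation for the $i$th column of $A$ has the right-hand side $[f_t]^{(i-1)}_{x,A}(a_i)$. This is definable in $(t,q,x,a_1,\dots,a_i)$, and has Lipschitz constant $k$ in $a_i$. Proposition 3.1 therefore permits the columns to be adjoined one at a time. □

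By the proof of Lemma 3.1, for each $r$ there are finitely many cells, each carrying a $C^r$ vector field, such that every solution in Part 1 consists of $O(1+\int k)$ integral arcs of these fields and their endpoints. Thus (1) is a hybrid system with a uniformly bounded number of events. Grazing and sliding along a switching surface are both permitted. The harmonic oscillator shows that linear growth in $\int k$ cannot be improved.

**Corollary 3.1** *Fix $f$, $p$, and $S$ as in Theorem 3.1, and fix an explicit Runge–Kutta method. There is a number $N$ with the following property. Suppose that each $f_t$ has Lipschitz constant $L$, and that the method is applied to (1) on $[t_0,t_f]$ with a constant step size $h$ satisfying $hL\le1$. Then the numerical solution has at most $N(1+L(t_f-t_0))$ switches relative to $S$.*

*Proof* One step for the state has the form $x\mapsto x+g(t,q,h,x)$, where $g$ is definable and has Lipschitz constant $O(hL)$ in $x$. By the chain rule, the corresponding step for the sensitivity system is $A\mapsto A+g_t'(x;A)$. Apply Part 2 of Theorem 3.1 to $g$, with $h$ included among the parameters. □

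## 4 Approximating Solutions of Parametric ODEs

In this section, parameters are treated as constant dependent variables, and time is scaled to $[0,1]$. It is assumed throughout that

$$f:[0,1]\times\mathbb R^n\to\mathbb R^n\text{ is definable},\qquad\|f\|\le L,\qquad f(t,\cdot)\text{ has Lipschitz constant }L, \tag{6}$$

for some $L>0$. The solution of $\dot x=f(t,x)$ with $x(0)=c$ is denoted by $x(t,c)$.

### 4.1 Counting Formulas

Sets and functions may now depend on a tolerance $\varepsilon\in\,]0,\frac12]$. A set has *exponent* $\eta$ iff it is the union of $O(\varepsilon^{-\eta})$ members of a definable family that does not depend on $\varepsilon$. A function has exponent $\eta$ iff its graph does. Such a function is given by $O(\varepsilon^{-\eta})$ formulas of fixed shape, which differ only in their real coefficients.

A construction is *economical* iff, for every $\eta>0$, there is $\eta'>0$ such that inputs of exponent $\eta'$ permit an output of exponent $\eta$. The number $\eta'$ must not depend on the families describing the inputs. The output family and all implied constants may depend on $\eta$ and on the families and implied constants of the inputs, but not on the particular members used.

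Any fixed finite sequence of economical constructions is economical: the exponents are chosen from last to first. By (D2), so is any construction given by a fixed first-order formula, such as composition, arithmetic, or truncation. Definable choice is also economical, since it may be performed cell by cell.

The following elementary estimate will be used twice. If $|g|\le1$ and $|g^{(r)}|$ is monotone on $]\tau-\ell,\tau+\ell[$, where $g$ is $C^r$, then

$$|g^{(r)}(\tau)|\le(2r/\ell)^r. \tag{7}$$

Indeed, $|g^{(r)}|\ge|g^{(r)}(\tau)|$ on one side of $\tau$, whereas every $r$th finite difference of $g$ is bounded by $2^r$.

**Lemma 4.1** *For each $r\ge2$, there are a partition of $]0,1[$ into $O(\varepsilon^{-4/r})$ intervals and a linear operator $\Pi$ with the following properties. On each interval,*

$$\Pi g=\sum_{j=1}^r g(\tau_j)\,\lambda_j,$$

*where the nodes $\tau_j$ lie in $]0,1[$, and the $\lambda_j$ are polynomials of degree less than $r$ that are $O(1)$ on that interval. If $g$ is $C^r$ on $]0,1[$, $g=O(1)$, and $|g^{(r)}|$ is monotone, then $\|g-\Pi g\|_{L^1}=O(\varepsilon^3)$. If $g$ also has Lipschitz constant $O(1)$, then $\|g-\Pi g\|_\infty=O(\varepsilon^3)$.*

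*Proof* Divide $[\varepsilon^3,1-\varepsilon^3]$ into $O(\varepsilon^{-3/r}\log(1/\varepsilon))$ intervals, each no longer than $\varepsilon^{3/r}$ times its distance from $\{0,1\}$. Interpolate at $r$ equally spaced nodes on each. By (7), the error is $O(\varepsilon^3)$. On the two remaining intervals, use the constants $g(\varepsilon^3)$ and $g(1-\varepsilon^3)$. □

### 4.2 Sums and Integrals

A sum of many formulas is not a formula of fixed shape. The next lemma shows that it can nevertheless be approximated by few such formulas.

**Lemma 4.2** *For each $d$ and each $\eta>0$, there is $\eta'>0$ with the following property. If $g_1,\dots,g_P:\mathbb R^d\to[-1,1]$ belong to a fixed definable family, and $P=O(\varepsilon^{-\eta'})$, then their sum $F$ is uniformly within $O(\varepsilon^2)$ of a function of exponent $\eta$. The output family and constants are uniform in the sense of Section 4.1.*

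*Proof* Proceed by induction on $d$. If $d=0$, then $F$ is a constant. Otherwise, write $w=(w',s)$, and adjoin the auxiliary function $g_0(w):=s/\sqrt{1+s^2}$. Fix $r$, and let $D_i:=(\partial_sg_i)^{-1}\partial_s$. Choose a cylindrical decomposition compatible with:

- the sets on which the $g_a$ are locally $C^{r+1}$ in $s$;
- the signs of $|\partial_sg_i|-|\partial_sg_a|$, $D_i^rg_a$, and $D_i^{r+1}g_a$, for all $i$ and $a$.

By (D2), $O(P^{2\kappa(d)})$ cells suffice. On a cell that is a graph over the variables $w'$, $F$ is a sum of $P$ functions of $w'$ from a fixed family. After these are extended by zero, the inductive assumption applies.

On any other cell, the fibers are open intervals on which all $g_a$ are $C^{r+1}$. One index $i$ maximizes $|\partial_sg_i|$ throughout the cell, and this maximum is positive because of $g_0$. On each fiber, an affine rescaling of $g_i$ is therefore a coordinate $\tau\in\,]0,1[$. As functions of $\tau$, all $g_a$ have Lipschitz constant $2$ and satisfy the hypotheses of Lemma 4.1. Hence

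$$|F-\Pi F|=O(P\varepsilon^3)=O(\varepsilon^2),$$

provided that $\eta'\le1$.

The value of $F$ at each node is again a sum of $P$ functions of $w'$ from a fixed family. By induction, it may be replaced by a function of a prescribed exponent $\eta''$, with error $O(\varepsilon^2)$. Only $r$ nodes occur on each interval, so the resulting function has

$$O\big(P^{2\kappa(d)}\,\varepsilon^{-4/r}\,\varepsilon^{-r\eta''}\big)$$

pieces. Choosing first $r$, then $\eta''$, and then $\eta'$ makes this $O(\varepsilon^{-\eta})$. □

**Lemma 4.3** *For functions $h:[0,1]\times\mathbb R^d\to\mathbb R$ with $h=O(1)$, uniform approximation of*

$$(t,w)\mapsto\int_0^th(\sigma,w)\,d\sigma$$

*to accuracy $O(\varepsilon^2)$ is economical.*

*Proof* Include $t$ in $w$, and multiply $h$ by the indicator of $\sigma\le t$. It then suffices to treat integrals over $[0,1]$. Suppose that $h$ has $P$ pieces. By (D2), there is a cylindrical decomposition with $\sigma$ last and with $O(P^\kappa)$ cells, where $\kappa$ depends only on $d$, that has the following property. On each cell with fibers $]\alpha(w),\beta(w)[$, the function $h$ is given by one formula and is $C^{r+1}$ in $\sigma$, and its derivatives of orders $r$ and $r+1$ have constant signs.

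Rescale each such fiber to $]0,1[$, and integrate $\Pi h$ in place of $h$. The total error is $O(\varepsilon^3)$, since the lengths of the fibers sum to $1$. Over each base cell, the result is a sum of $O(P^\kappa\varepsilon^{-4/r})$ bounded terms of the form

$$\omega\,\big(\beta(w)-\alpha(w)\big)\,h\big((1-\tau)\alpha(w)+\tau\beta(w),w\big),$$

with constants $\omega$ and $\tau$. These terms belong to a fixed definable family. Take $r$ large and the exponent of $h$ small, and apply Lemma 4.2 over each base cell. □

### 4.3 Approximating ODE Solutions

The next proposition approximates all solutions by a single family of curves. It is essential to the induction that the number $d$ of real parameters does not depend on $\eta$.

**Proposition 4.1** *Suppose that (6) holds, and let $R>0$. There is $d\in\mathbb N$ with the following property. For each $\eta>0$, there is a function $G:[0,1]\times\mathbb R^d\to\mathbb R^n$ of exponent $\eta$ such that every solution with $\|x(0)\|\le R$ is uniformly within $O(\varepsilon)$ of $G(\cdot,w)$ for some $w$.*

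*Proof* The proof is by induction on $n$, the case $n=0$ being trivial. It suffices to consider sufficiently small $\varepsilon$. Derivatives of $f$ with respect to $x$ are denoted by $Df$ and $D^2f$.

*Step 1: A second-derivative bound* (compare [19]). Let $Z_t$ be the set of points having no neighborhood on which $f(t,\cdot)$ is $C^3$ and all of its second and third partial derivatives have constant signs. These sets are closed and nowhere dense, and form a definable family. Applying (7), with $r=1$, to the first partial derivatives along coordinate lines yields

$$\|D^2f(t,x)\|=O\big(1/\operatorname{dist}(x,Z_t)\big).$$

Apply Lemma 2.1 to $\{(t,x):x\in Z_t\}$ to obtain a nonempty list of offset functions $y_i(t,x)$, and let $\mu:=\min_i|y_i|$. Since $Z_t$ has no interior, $\mu(t,\cdot)$ vanishes on $Z_t$. Hence, if $\mu(t,x)>0$, then

$$\|D^2f(t,v)\|=O\big(1/\mu(t,x)\big)\quad\text{whenever}\quad\|v-x\|\le\frac{\mu(t,x)}{2\Lambda}. \tag{8}$$

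*Step 2: Cutting solutions into arcs.* The paths $(t,x(t))$ form a tame family, by Proposition 3.1 and a fixed subdivision of $[0,1]$. Let $Y(t):=\min(1,\mu(t,x(t)))$. By Lemma 3.1, each solution can be cut into boundedly many arcs $[\alpha,\beta]$, of length at most $\theta:=1/(80L\Lambda)$, such that on $]\alpha,\beta[$:

- one offset function $y$ satisfies $|y|=\mu$ along the solution;
- $Y$ is monotone;
- either $Y\le\varepsilon$ throughout, or $Y\ge\varepsilon$ throughout.

There are finitely many types of arcs, and their number along a solution is bounded independently of $\varepsilon$ and $\eta$. It suffices to approximate the arcs of each type separately, since their types, cutting times, and parameters can then be listed in one vector. After reversing time if necessary, assume that $Y$ is nondecreasing.

Let $\pi$ be the projection of $y$, and let $b$ solve $\dot b=f(t,\pi(t,b))$ with $b(\alpha)=x(\alpha)$. By (6),

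$$\|\dot x-\dot b\|\le2LY+L\Lambda\|x-b\|.$$

Since $Y$ is nondecreasing, it follows that $\|x(t)-b(t)\|\le4L\theta\,Y(t)$ on the arc.

The first $n-1$ coordinates of $b$ solve an ODE of the form (6), with uniformly bounded initial values. The curve $b$ is obtained from these coordinates by one integration. Apply the inductive assumption with $\varepsilon^2$ in place of $\varepsilon$, followed by Lemma 4.3. This gives a function $\tilde b(t,w)$ of arbitrarily small exponent such that each arc has a parameter $w$ with

$$\|\tilde b(\cdot,w)-b\|_\infty=O(\varepsilon^2).$$

Fix such a parameter for each arc. The coordinates of $w$ include $\alpha$, $\beta$, and $x(\alpha)$, and its dimension $d_0$ does not depend on the exponent.

If $Y\le\varepsilon$, then $\tilde b$ is already the required approximation. Assume henceforth that $Y\ge\varepsilon$, and define

$$\rho(t,w):=\min\big(1,|y(t,\tilde b(t,w))|\big),\qquad u:=\frac{x-\tilde b}{\rho}.$$

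For small $\varepsilon$, $\|x-\tilde b\|\le5L\theta Y=Y/(16\Lambda)$. Thus

$$\tfrac12Y\le\rho\le2Y,\qquad u(t)\in V:=\{v:\|v\|\le1/(8\Lambda)\}. \tag{9}$$

Extend $u$ by zero outside $]\alpha,\beta[$.

*Step 3: Representative arcs.* Fix an integer $\nu$, to be chosen below, and let $\delta:=\varepsilon^{1/\nu}$. For $v\in V$, define

$$\mathcal K_w(t,\sigma,v):=\frac{f(\sigma,\tilde b(\sigma)+\rho(\sigma)v)-f(\sigma,\pi(\sigma,\tilde b(\sigma)))}{\rho(t)},\qquad\alpha<\sigma<t<\beta,$$

$$\mathcal D_w(t,v):=Df(t,\tilde b(t)+\rho(t)v),\qquad\alpha<t<\beta.$$

Set both functions to zero elsewhere, and wherever their formulas are undefined. For parameters of arcs, they are bounded and Lipschitz in $v$, with uniform constants. For $\mathcal K_w$, this holds because its numerator has norm at most $3L\rho(\sigma)$, and $\rho(\sigma)\le4\rho(t)$. For $\mathcal D_w$, it follows from (8) and (9). Subtracting the integral equations for $x$ and $b$, and dividing by $\rho\ge\varepsilon/2$, yields

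$$u(t)=\int_0^t\mathcal K_w(t,\sigma,u(\sigma))\,d\sigma+O(\varepsilon). \tag{10}$$

Choose the exponent of $\tilde b$ so small that the subgraphs of the components of $\mathcal K$ and $\mathcal D$, with $w$ included as a variable, have $O(1/\delta)$ pieces. Let $\gamma:=\delta^{n+1}$. Consider $N\ge2$ arcs whose pairs $(\mathcal K_w,\mathcal D_w)$ are mutually at least $\gamma$ apart in $L^1([0,1]^2\times V)$.

Choose a component, an argument, and a height in a fixed bounded interval uniformly at random. The resulting point distinguishes the subgraphs belonging to any two of these arcs with probability at least a constant times $\gamma$. By a union bound, some collection of $O(\gamma^{-1}\log N)$ points distinguishes all pairs.

For each sampled point, the parameters $w$ whose subgraph contains it form a union of $O(1/\delta)$ members of a fixed family. The $N$ parameters lie in different cells of any decomposition compatible with these sets. Hence (D2) gives

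$$N=O\big((\delta^{-n-2}\log N)^{\kappa(d_0)}\big).$$

It follows that $N=O(\delta^{-\kappa_0})$, where $\kappa_0:=2(n+2)\kappa(d_0)$ does not depend on $\nu$.

Fix a maximal separated collection, and call its members *representatives*. Every arc is within $\gamma$ of some representative, whose data will be marked by asterisks. Any uniformly Lipschitz function $g$ on $V$ satisfies

$$\max_V\|g\|=O\Big(\delta+\delta^{-n}\int_V\|g\|\Big).$$

Consequently,

$$\iint\max_V\|\mathcal K_w-\mathcal K_{w^*}\|\,d\sigma\,dt+\int\max_V\|\mathcal D_w-\mathcal D_{w^*}\|\,dt=O(\delta).$$

Let $B(t):=\mathcal D_w(t,u(t))$, which equals $Df(t,x(t))$ on the arc and vanishes elsewhere. Equation (10) and Gronwall's inequality now yield

$$\|u-u^*\|_{L^1}=O(\delta),\qquad\|B-B^*\|_{L^1}=O(\delta). \tag{11}$$

*Step 4: Improving the accuracy.* Fix a representative, and let $\dot\Phi=B^*\Phi$ with $\Phi(0)=I$. For an arc assigned to this representative, define

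$$(\mathcal Tv)(t):=\Phi(t)\Big(\Phi(\alpha)^{-1}x(\alpha)+\int_\alpha^t\Phi^{-1}\big(f(\sigma,v)-B^*v\big)\,d\sigma\Big).$$

Then $\mathcal Tx=x$. Let $e(v):=\sup_{]\alpha,\beta[}\|v-x\|/Y$. Since $Y$ is nondecreasing and $\Phi^{\pm1}$ are bounded,

$$e(\mathcal Tv)=O\Big(\int_\alpha^\beta\frac{\|v-x\|}{Y}\Big). \tag{12}$$

If $e(v)\le1/(2\Lambda)$, then (8) gives

$$\|f(t,v)-f(t,x)-B^*(v-x)\|\le\big(\|B-B^*\|+O(e(v))\big)\|v-x\|.$$

In this case, (11) implies that

$$e(\mathcal Tv)=O\big((\delta+e(v))\,e(v)\big). \tag{13}$$

By Proposition 3.1, the paths $(t,\alpha^*,\beta^*,x^*,\Phi)$ belong to one tame family. Lemmas 3.1 and 4.1 therefore provide bounded piecewise polynomial approximations of $x^*$, $\Phi$, $\Phi^{-1}$, and $B^*$, of arbitrarily small exponent, uniformly over all representatives. Their errors are $O(\varepsilon^2)$, in $L^1$ for $B^*$ and uniformly for the others.

Substituting the approximation of $x^*$ into the definition of $u^*$ gives a function $\tilde u^*$ within $O(\varepsilon)$ of $u^*$. Set

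$$v_0(t,w):=\tilde b(t,w)+\rho(t,w)\,\tilde u^*(t).$$

Use the piecewise polynomials and Lemma 4.3 to construct $v_{j+1}(t,w)$ within $O(\varepsilon^2)$ of $\mathcal Tv_j$, for $0\le j<\nu$. Each integrand is first truncated at a fixed bound, which has no effect on the arcs being approximated. This construction is economical.

By (11) and (12), $e(v_1)=O(\delta)$. By (13) and the inequality $Y\ge\varepsilon$,

$$e(v_{j+1})=O\big((\delta+e(v_j))\,e(v_j)+\varepsilon\big),\qquad j\ge1.$$

Hence $e(v_\nu)=O(\delta^\nu+\varepsilon)=O(\varepsilon)$. Since $Y\le1$ and $\mathcal Tv_{\nu-1}$ is continuous, $\|v_\nu-x\|=O(\varepsilon)$ on all of $[\alpha,\beta]$.

Finally, given $\eta$, first choose $\nu\ge2\kappa_0/\eta$. Then choose the exponents of $\tilde b$ and of the piecewise polynomials so small that each $v_\nu$ has exponent $\eta/2$. Record the index of the representative in one additional coordinate of $w$. There are $O(\varepsilon^{-\eta/2})$ representatives, so the resulting function has exponent $\eta$. Its parameter dimension $d_0+1$ does not depend on $\eta$. □

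**Theorem 4.1** *Suppose that (6) holds. Let $C\subset\mathbb R^n$ be a bounded definable set of dimension $m\ge1$, and let $\eta>0$.*

1. *There is a function $X$ of exponent $\eta$ such that $\|X(t,c)-x(t,c)\|\le\varepsilon$ for all $(t,c)\in[0,1]\times C$.*
2. *For each integer $r\ge1$, there are $O(\varepsilon^{-m/r-\eta})$ polynomial mappings $[0,1]^m\to\mathbb R^{2n}$ of degree less than $r$, the union of whose images is within Hausdorff distance $\varepsilon$ of $\{(c,x(1,c)):c\in C\}$.*

*Proof* It suffices to obtain errors $O(\varepsilon)$, since $\varepsilon$ may be rescaled. Take $G$ from Proposition 4.1, with a sufficiently small exponent. Use Lemma 4.3 to construct $H(t,w)$ within $O(\varepsilon^2)$ of $\int_0^tf(\sigma,G(\sigma,w))\,d\sigma$. For a constant $K$, let

$$W:=\big\{(c,w)\in C\times\mathbb R^d:\ \|G(t,w)-c-H(t,w)\|\le K\varepsilon,\ \ \forall t\in[0,1]\big\}.$$

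If $K$ is large enough, then every fiber of $W$ over $C$ is nonempty. Conversely, Gronwall's inequality shows that $\|G(\cdot,w)-x(\cdot,c)\|_\infty=O(\varepsilon)$ for every $(c,w)\in W$. Select $w(c)$ by definable choice, and set $X(t,c):=G(t,w(c))$. All of these constructions are economical, which proves Part 1.

The graph of $X(1,\cdot)$ is the union of $O(\varepsilon^{-\eta})$ uniformly bounded sets of dimension at most $m$, taken from one definable family. Apply (D3) to each set. Divide the domain of each resulting mapping into $O(\varepsilon^{-m/r})$ cubes of side at most $\varepsilon^{1/r}$. On each cube, replace the mapping by its Taylor polynomial of degree $r-1$, at an error of $O(\varepsilon)$. Rescaling the cubes to $[0,1]^m$ proves Part 2. □

Consider an objective function $J(c):=g(c,x(1,c))$ with $g$ Lipschitz. By Part 2, the global infimum of $J$ on $C$ is within $O(\varepsilon)$ of the least value of $g$ on the polynomial patches. The next corollary bounds the number of minima that are separated by barriers of height $\varepsilon$.

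**Corollary 4.1** *Under the hypotheses of Theorem 4.1, suppose that $g$ is definable and Lipschitz. Let $c_1,\dots,c_N\in C$ be such that, whenever $i\ne j$, every continuous path in $C$ from $c_i$ to $c_j$ contains a point at which*

$$J\ge\max(J(c_i),J(c_j))+\varepsilon.$$

*Then $N=O(\varepsilon^{-\eta})$ for every $\eta>0$.*

*Proof* Theorem 4.1 provides a function $\tilde J$ of arbitrarily small exponent with $|\tilde J-J|\le\varepsilon/3$. By (D2), its graph has a cylindrical decomposition into $O(\varepsilon^{-\eta})$ cells, with the function value as the first coordinate. Any two points of one cell are joined within that cell by a path whose first coordinate is monotone. Along the projection of this path to $C$, $J$ exceeds the larger of its endpoint values by at most $2\varepsilon/3$. Thus each cell contains at most one of the points $(\tilde J(c_i),c_i)$. □

The sensitivities can be approximated as well. At almost every $c$, all lexicographic derivatives of $x(1,\cdot)$ equal its Jacobian, which is denoted here by $\Psi(c)$.

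**Corollary 4.2** *Suppose that (6) holds, and let $C\subset\mathbb R^n$ be a bounded open box. For every $\eta>0$, some matrix-valued function of exponent $\eta$ is within $O(\varepsilon)$ of $\Psi$ in $L^1(C)$.*

*Proof* Use the notation of Step 1 above. The mappings $x(t,\cdot)$ are uniformly bi-Lipschitz. By Fubini's theorem, for almost every $c$, $\mu(t,x(t,c))>0$ for almost every $t$. For such $c$, the sensitivity system in (1) is the classical linear variational equation. By (8) and the bound $\|Df\|\le L$,

$$\|Df(t,v)-Df(t,x)\|=O\Big(\|v-x\|^{1/2}\sum_i|y_i(t,x)|^{-1/2}\Big).$$

Each function $|y_i(t,\cdot)|^{-1/2}$ has a uniformly bounded integral over any fixed ball, as is seen by integrating first in its distinguished coordinate. Gronwall's inequality and a change of variables therefore give

$$\|\Psi(\cdot+h)-\Psi\|_{L^1(C)}=O(\|h\|^{1/2}).$$

Difference quotients are averages of translates of partial derivatives. Hence the difference quotients of $x(1,\cdot)$ with step $\varepsilon^2$ are within $O(\varepsilon)$ of $\Psi$ in $L^1(C)$. It remains to compute these quotients from the approximation in Theorem 4.1, applied with tolerance $\varepsilon^3$ on a larger box. □

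## 5 Conclusions

For definable right-hand sides with integrable Lipschitz constants, Theorem 3.1 shows that the discontinuous sensitivity system of [1] has a uniformly bounded number of events. Corollary 3.1 gives a corresponding bound for explicit Runge–Kutta methods that does not deteriorate as a constant step size is refined. For bounded, uniformly Lipschitz definable right-hand sides, Theorem 4.1 shows that nonsmoothness costs an arbitrarily small amount in the exponent of approximation, once curved polynomial patches are used.

The constants are not explicit, and the proof of Proposition 3.1 incurs an exponentiation for each dependent variable. Theorem 4.1 asserts the existence of approximations, and does not provide an algorithm for finding them. Corollary 3.1 concerns switching only, and does not assert convergence of the discrete sensitivities. It would be useful to know whether the loss $\eta$ in Part 2 of Theorem 4.1 can be removed for semialgebraic right-hand sides.

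## Appendix

The first example shows that solution mappings may leave the structure containing the right-hand side.

*Example A.1* The ODE $\dot x=\sqrt{t^2+c^2}$, with $x(0)=0$, has a semialgebraic Lipschitz right-hand side. For $c\ne0$,

$$x(1,c)=\tfrac12\sqrt{1+c^2}+\tfrac12c^2\log\frac{1+\sqrt{1+c^2}}{|c|}.$$

Because of the term $c^2\log|c|$, this function has no Puiseux expansion at $0$, and is not subanalytic there.

The second example shows that Lipschitz continuity cannot be weakened to Hölder continuity in Theorem 3.1.

*Example A.2* Identify $\mathbb R^2$ with $\mathbb C$, and fix a rational $\gamma\in\,]0,1[$. The vector field $z\mapsto \mathrm i z|z|^{-\gamma}$, extended by zero at the origin, is semialgebraic and Hölder continuous. Its solutions are unique, and rotate with angular velocity $|z(0)|^{-\gamma}$. The number of times they cross the real axis during $[0,1]$ is unbounded as $z(0)\to0$.

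The last example shows that the measurable time dependence permitted in [1] is not sufficient for Corollary 4.1.

*Example A.3* Let $\varphi$ be a function supported in $[0,1]$ with a Lipschitz derivative, and consider

$$\dot x_1=0,\qquad\dot x_2=\tfrac12\varphi''(t)\,|x_1-t|,\qquad x(0)=(c,0).$$

Integration by parts gives $x_2(1,c)=\varphi(c)$. Let $\varphi$ consist of consecutive bumps of widths $\ell_j$ proportional to $1/(j\log^2j)$, for $j\ge2$, and of heights $\ell_j^2$. Then $x_2(1,\cdot)$ has $\varepsilon^{-1/2+o(1)}$ minima separated by barriers of height at least $\varepsilon$.
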